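\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\DNF}{\operatorname{DNF}}
\newcommand{\AECR}[1]{\operatorname{AECR}(\DNF,#1)}
\newcommand{\ew}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Pone}{\mathcal{P}^{(1)}}
\newcommand{\ts}{t^{\star}}

\title{Nearly Tight Bounds for Dual Next-Fit on Perfect-Packing
Distributions of Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dual Next-Fit on Distributions of Degree One}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dual Next-Fit is the bin covering algorithm that keeps a single bin open and
replaces it once its level reaches~$1$. We study it on perfect-packing
distributions of degree one, where the items are drawn independently and
uniformly from the contents of one exactly filled bin. Fischer and R\"oglin
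showed that the worst asymptotic expected competitive ratio on this class lies
between $2/3$ and $1/C=0.73578\ldots$, where $C=\sum_{n\ge1}(n-1)!/n^n$. They
conjectured that the upper bound is the truth.

We prove a lower bound of $0.7357$. This determines the ratio to four decimal
places and shows that their upper bound cannot be improved by more than
$8\cdot10^{-5}$. Exact equality remains open. We also prove an exact statement
about the closing time of a bin. If every item arrives at Poisson rate~$1$, then
their examples attain, in the limit, the largest possible probability that the
bin is still open at time~$t$, for every $t\ge1.147$. The main tool is a
reflection that turns a deficit at one time into a surplus at another.
\end{abstract}

\section{Introduction}

An instance of \emph{bin covering} is a list of items with sizes in $[0,1]$. The
task is to form as many disjoint groups of total size at least~$1$ as possible.
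The online algorithm \textsc{Dual Next-Fit} ($\DNF$) adds each item to its only
open bin, and it starts a new bin whenever the level reaches~$1$. In the worst
case it covers only half as many bins as an optimal offline algorithm. On random
inputs it does better, and the question is by how much.

Fischer and R\"oglin~\cite{FR16} studied this question for items drawn i.i.d.\
from a distribution chosen by an adversary. They classified the distributions
that can be packed with negligible waste by their \emph{degree}, the number of
different bin patterns that such a packing needs. In degree one, the adversary
cuts a single bin into $m$ pieces, and every item is a copy of a uniformly random
piece. The analysis of $\DNF$ then amounts to an elementary problem.

\begin{quote}
An urn contains $m$ non-negative numbers, not all zero. We draw with replacement
until the numbers drawn add up to at least the total in the urn. How large can
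the expected number of draws be?
\end{quote}

Let
\[
c_n=\frac{(n-1)!}{n^n},\qquad C_m=\sum_{n=1}^m c_n,\qquad
C=\sum_{n=1}^{\infty}c_n=1.35909\ldots
\]
It is shown in~\cite{FR16} that the expectation is at most $1.5\,m$, and that it
approaches $C_m m$ if each number is much larger than the next. Simulations led
the authors to conjecture that $C$ is the right constant. We prove that the
expectation never exceeds $(C_m+0.00014)\,m$. We do not remove the term $0.00014$
in general, so we confirm the conjecture only up to this error.

\subsection{Performance Measures}

A \emph{discrete distribution} $F$ has finitely many rational item sizes with
rational probabilities. We write $I_k(F)$ for a list of $k$ independent samples
from~$F$. The numbers of bins covered on a list $I$ by $\DNF$ and by an optimal
offline algorithm are $\DNF(I)$ and $\OPT(I)$.

\begin{definition}
The \emph{asymptotic expected competitive ratio} of $\DNF$ on $F$ is
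\[
\AECR{F}=\liminf_{k\to\infty}\frac{\ew{\DNF(I_k(F))}}{\ew{\OPT(I_k(F))}}.
\]
For a class $\mathcal F$ of distributions,
$\AECR{\mathcal F}=\inf_{F\in\mathcal F}\AECR{F}$.
\end{definition}

\subsection{Related Work}

The worst-case ratio $1/2$ of $\DNF$ is due to Assmann et al.~\cite{AJKL}, and
Csirik and Totik~\cite{CT} showed that no deterministic online algorithm does
better. Csirik et al.~\cite{CFGR} linked $\DNF$ to renewal theory and obtained
the ratio $2/e$ for the uniform distribution on $[0,1]$. Christ et
al.~\cite{CFL} considered adversarial items in random order. Fischer and
R\"oglin proved that the ratio of $\DNF$ is bounded away from $1/2$, first for
discrete distributions~\cite{FR16} and later for random order~\cite{FR18}; see
also the thesis~\cite{Fis}.

For the class $\Pone$ of distributions of degree one, \cite{FR16} gives
\[
\frac23\le\AECR{\Pone}\le\frac1C .
\]
If some item has size at least $1/2$, an argument with parking functions
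in~\cite{FR16} raises the lower bound to about $0.686$. Otherwise the bound $2/3$
is the worst-case guarantee for items of size at most $1/2$. We know of no later
improvement of these bounds.

The extremal examples below are taken from~\cite{FR16}, and so is the idea of
comparing prefix counts of the sorted items, which enters
Lemma~\ref{lem:late}. Poissonization, size biasing, antithetic coupling and
reflection up to a first passage time are standard tools. The new step is to
compare the errors of a lexicographic approximation at two different times.

\subsection{Definitions and Notation}

A \emph{perfect-packing configuration} is a multiset of item sizes with sum~$1$,
written as a vector of multiplicities. We call $F$ a \emph{perfect-packing
distribution} if its probability vector is a non-negative combination of such
vectors. Its \emph{degree} is the least number of configurations in such a
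combination. Let $X$ have distribution~$F$, and let $T$ be the number of items
that $\DNF$ puts into its first bin. Every perfect-packing distribution
satisfies~\cite[Section~2]{FR16}
\begin{equation}\label{eq:renewal}
\AECR{F}=\frac{1}{\ew{X}\cdot\ew{T}}.
\end{equation}
This is the only result of~\cite{FR16} that our proofs use.

A distribution $F\in\Pone$ is the uniform distribution on the entries of a vector
\[
s_1\ge s_2\ge\dots\ge s_m\ge0,\qquad s_1+\dots+s_m=1.
\]
We say that $F$ \emph{has $m$ items}. Let $N_1,\dots,N_m$ be independent Poisson
processes of rate~$1$, and put
\[
Z_n(t)=\sum_{i=n+1}^m s_i\,(N_i(t)-1)\qquad(0\le n\le m).
\]
For $t>0$ we use the functions
\[
x(t)=te^{-t},\qquad w(t)=e^t-1-t,\qquad u(t)=e^{-t}w(t).
\]
Thus $\prob{N_i(t)=1}=x(t)$ and $\prob{N_i(t)\ge2}=u(t)$. Note that $u'=x$ and
\begin{equation}\label{eq:cn}
\int_0^\infty x(t)^{n-1}e^{-t}\,dt=c_n .
\end{equation}
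Let $\ts$ be the positive solution of $w(t)=1$, so that $1.146<\ts<1.147$.
Finally, $y^+=\max\{y,0\}$.

\subsection{Outline and Our Results}

In Section~\ref{sec:basic} we pass to continuous time. We write the probability
that the bin is still open as a main term, which does not depend on the sizes,
plus one positive and one negative correction for each item.
Section~\ref{sec:connection} compares these corrections. In
Section~\ref{sec:bounds} we derive the following results.
\begin{itemize}
\item If $F\in\Pone$ has $m$ items, then $\AECR{F}\ge1/(C_m+0.00014)$. Together
with the examples of~\cite{FR16}, this gives (Theorem~\ref{thm:main})
\[
0.73570<\AECR{\Pone}<0.73579 .
\]
\item For every $m$ and every $t\ge\ts$, we determine the supremum of the
probability that the bin is open at time~$t$, over all $F\in\Pone$ with $m$ items
(Theorem~\ref{thm:tail}).
\item The lower bound does not extend to degree two, where the ratio can be below
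$0.726$ (Proposition~\ref{prop:two}).
\end{itemize}
Section~\ref{sec:conclusions} explains what an exact solution would require.
Appendix~\ref{app:error} estimates one numerical constant.

\section{Basic Statements}\label{sec:basic}

Fix $F\in\Pone$ with $m$ items. Let an item of size $s_i$ arrive at every jump
of~$N_i$, and let $\tau$ be the time at which $\DNF$ closes its first bin. Since
the sizes sum to~$1$, we have $\tau>t$ if and only if $Z_0(t)<0$.

\begin{lemma}\label{lem:poisson}
We have $\AECR{F}^{-1}=\ew{T}/m=\ew{\tau}$.
\end{lemma}

\begin{proof}
The merged arrivals form a Poisson process of rate~$m$. Their sizes are i.i.d.\
with distribution $F$ and independent of the arrival times. As $\tau$ is the
$T$-th arrival time, $\ew{\tau}=\ew{T}/m$. Now apply~\eqref{eq:renewal} with
$\ew{X}=1/m$.\qed
\end{proof}

If the sizes decrease very quickly, the sign of $Z_0(t)$ is usually decided by
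the first index $n$ with $N_n(t)\ne1$. The bin is then open if $N_n(t)=0$ and
closed if $N_n(t)\ge2$. This lexicographic rule can fail in two ways. A surplus
among the later items may replace a missing item~$n$, or a deficit among them may
cancel the extra copies of item~$n$. For $1\le n\le m$ we therefore define
\begin{gather*}
U_n(t)=\prob{Z_n(t)\ge s_n},\qquad D_n(t)=\prob{Z_n(t)<-s_n},\\
H_n(t)=\sum_{k\ge2}\frac{t^k}{k!}\,\prob{Z_n(t)<-(k-1)s_n}.
\end{gather*}

\begin{lemma}\label{lem:expansion}
For every $t>0$,
\[
\prob{\tau>t}=\sum_{n=1}^m x(t)^{n-1}e^{-t}\,\bigl(1+H_n(t)-U_n(t)\bigr).
\]
If $s_n\ge\sum_{i>n}s_i$, then $H_n=0$. In particular, $H_n=0$ for $n\ge m-1$.
\end{lemma}

\begin{proof}
Given $N_n(t)=k$, we have $Z_{n-1}(t)<0$ if and only if $Z_n(t)<-(k-1)s_n$.
Separating the cases $k=0$, $k=1$ and $k\ge2$ yields
\begin{equation}\label{eq:recursion}
\prob{Z_{n-1}(t)<0}
=e^{-t}\bigl(1-U_n(t)\bigr)+x(t)\,\prob{Z_n(t)<0}+e^{-t}H_n(t).
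\end{equation}
We iterate this identity and use $Z_m=0$. The second claim holds because
$Z_n(t)\ge-\sum_{i>n}s_i$.\qed
\end{proof}

Integrating and using~\eqref{eq:cn}, we obtain
\begin{equation}\label{eq:mean}
\ew{\tau}=C_m+\sum_{n=1}^m\int_0^\infty
x(t)^{n-1}e^{-t}\bigl(H_n(t)-U_n(t)\bigr)\,dt .
\end{equation}
In the examples of Fischer and R\"oglin, all corrections vanish in the limit.

\begin{lemma}[cf.~\cite{FR16}]\label{lem:example}
Fix $m$, and let $s_i$ be proportional to $\delta^i$ for a rational
$\delta\in(0,1/2]$. As $\delta\to0$, we have $\ew{\tau}\to C_m$ and
$\prob{\tau>t}\to\sum_{n=1}^m x(t)^{n-1}e^{-t}$ for every $t>0$.
\end{lemma}

\begin{proof}
Here $\sum_{i>n}s_i\le2\delta s_n$, so $H_n=0$. Markov's inequality for
$\sum_{i>n}s_iN_i(t)$ gives $U_n(t)\le2\delta t$. Both claims now follow from
Lemma~\ref{lem:expansion} and~\eqref{eq:mean}.\qed
\end{proof}

\section{Connection between Deficit and Surplus}\label{sec:connection}

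Throughout this section we fix $n$ and write $Z,U,D,H$ for $Z_n,U_n,D_n,H_n$. We
want to pay for the deficit term $H$ with the surplus term~$U$. This cannot be
done at each time separately: if there are many tiny items and $t<1$, a deficit
is likely and a surplus is not. We therefore pair each early time $a\le\ts$ with
a late time $g(a)\ge\ts$. Let
\[
g(a)=-\ln u(a)\quad(0<a\le\ts),\qquad
h(t)=\min\{w(t),(e-2)t^2\}\quad(t>0).
\]
Since $u(\ts)=e^{-\ts}$, the function $g$ is a decreasing bijection from
$(0,\ts]$ onto $[\ts,\infty)$.

\begin{theorem}\label{thm:pair}
Let $0<a\le\ts$ and $b=g(a)$. For all $\alpha,\beta\ge0$,
\[
\alpha\bigl(H(a)-U(a)\bigr)+\beta\bigl(H(b)-U(b)\bigr)
\le\bigl(\alpha h(a)-\beta\bigr)^+ .
\]
\end{theorem}

The right-hand side depends neither on the sizes nor on their number. The proof
needs four lemmas. The first reduces $H$ to a single probability.

\begin{lemma}\label{lem:sizebias}
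For every $t>0$ we have $H(t)\le h(t)D(t)$.
\end{lemma}

\begin{proof}
Each probability in the definition of $H(t)$ is at most $D(t)$. Hence
$H(t)\le w(t)D(t)$.

For the other bound, put $S=\sum_{i>n}s_iN_i(t)$ and $\lambda=\sum_{i>n}s_i$, so
that $Z(t)=S-\lambda$. We may assume $\lambda>0$, since otherwise $H=0$. A
Poisson variable $N$ with mean $t$ satisfies $\ew{Nf(N)}=t\,\ew{f(N+1)}$ for
bounded~$f$. For $y\le\lambda$ this gives
\[
\lambda\,\prob{S<y}\ge\ew{S\,\mathbf 1_{\{S<y\}}}
=t\sum_{i>n}s_i\,\prob{S+s_i<y}\ge t\lambda\,\prob{S<y-s_n}.
\]
Taking $y=\lambda-(k-1)s_n$, we get
$t\,\prob{Z(t)<-ks_n}\le\prob{Z(t)<-(k-1)s_n}$ for $k\ge2$. By induction,
$t^k\,\prob{Z(t)<-(k-1)s_n}\le t^2D(t)$ for all $k\ge2$. The claim follows from
$\sum_{k\ge2}1/k!=e-2$.\qed
\end{proof}

The next lemma collects the properties of the pairing. Let
$\kappa(a)=w(a)/a=u(a)/x(a)$. Then $g'=-1/\kappa$.

\begin{lemma}\label{lem:curve}
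Let $0<a\le\ts$ and $b=g(a)$. Then
\begin{enumerate}
\item[(i)] $\kappa(a)g(a)\le1$, with equality at $a=\ts$;
\item[(ii)] $e^{-b}=u(a)$ and $e^{-a}\le u(b)$;
\item[(iii)] $h(a)h(b)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From $w'(a)=w(a)+a$ we get $\kappa'(a)-\kappa(a)=1-w(a)/a^2$. The function
$w(a)/a^2$ is increasing and is less than $1$ at~$\ts$. So
$(1/\kappa-g)'=(\kappa-\kappa')/\kappa^2$ is negative on $(0,\ts]$. Moreover,
$1/\kappa(\ts)=\ts=g(\ts)$.

(ii) The equation is the definition of~$g$. By~(i),
\begin{equation}\label{eq:xb}
x(b)=g(a)u(a)=\kappa(a)g(a)\,x(a)\le x(a).
\end{equation}
Therefore $u(b)=1-e^{-b}-x(b)\ge1-u(a)-x(a)=e^{-a}$.

(iii) Jensen's inequality gives
\[
u(a)=\frac{a^2}{2}\int_0^1 2v\,e^{-av}\,dv\ge\frac{a^2}{2}\,e^{-2a/3}.
\]
Hence $ab\le\varphi(a):=a\,(\ln2-2\ln a+2a/3)$. The function $\varphi$ is concave
on $(0,3/2]$, with $\varphi(1)<1.36$ and $0<\varphi'(1)=\ln2-2/3<0.03$. Its
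tangent at $1$ shows that $ab<1.37$. Thus
$h(a)h(b)\le\bigl((e-2)ab\bigr)^2<1$.\qed
\end{proof}

Part (ii) allows us to reflect the counts $N_i$ around the value~$1$.

\begin{lemma}\label{lem:reflection}
Let $0<a\le\ts$ and $b=g(a)$. Then $D(a)\le U(b)$ and $D(b)\le U(a)$.
\end{lemma}

\begin{proof}
Let $V$ be uniform on $(0,1)$. Let $K$ be the $V$-quantile of the Poisson
distribution with mean~$a$, and let $K'$ be the $(1-V)$-quantile of the Poisson
distribution with mean~$b$. Up to null sets,
\[
\{K=0\}=\{V<e^{-a}\}\subseteq\{V<u(b)\}=\{K'\ge2\}
\]
by Lemma~\ref{lem:curve}(ii). In the same way, $K'=0$ implies $K\ge2$. So
$K+K'\ge2$ almost surely.

Take an independent copy $(K_i,K_i')$ of this pair for each $i>n$. The sums
$\sum_{i>n}s_i(K_i-1)$ and $\sum_{i>n}s_i(K'_i-1)$ are distributed as $Z(a)$ and
$Z(b)$, and their total is non-negative. If one of them is below $-s_n$, then the
other is above~$s_n$.\qed
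\end{proof}

At late times, the surplus term pays for the deficit term without any pairing.

\begin{lemma}\label{lem:late}
For every $t\ge\ts$ we have $H(t)\le U(t)$.
\end{lemma}

\begin{proof}
Write $w=w(t)\ge1$. Let $M_i=\min\{N_i(t),2\}-1\in\{-1,0,1\}$, and let
$Y=\sum_{i>n}s_iM_i$. Then $Y\le Z(t)$ and $\prob{M_i=1}=w\,\prob{M_i=-1}$. We
claim that
\begin{equation}\label{eq:ballot}
w\,\prob{Y<-s_n}\le\prob{Y>s_n}.
\end{equation}
This implies $wD(t)\le U(t)$, and Lemma~\ref{lem:sizebias} then finishes the
proof.

With $s_{m+1}=0$, summation by parts gives
\[
Y=\sum_{k=n+1}^m(s_k-s_{k+1})(M_{n+1}+\dots+M_k).
\]
If $Y<-s_n$, one of the partial sums $M_{n+1}+\dots+M_k$ is therefore negative.
So $(M_{n+1},\dots,M_m)$ begins with a unique word $\omega$ whose partial sums
reach $-1$ for the first time at its last letter.

Fix such a word $\omega=(\omega_{n+1},\dots,\omega_k)$, and let $q$ be the
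probability that the sequence begins with it. The word contains one more $-1$
than $+1$, so the sequence begins with $-\omega$ with probability~$wq$. Put
$y=s_n+\sum_{i=n+1}^ks_i\omega_i$ and $Y'=\sum_{i>k}s_iM_i$. Then
\begin{align*}
\prob{\text{prefix }\omega,\ Y<-s_n}&=q\,\prob{-Y'>y},\\
\prob{\text{prefix }{-\omega},\ Y>s_n}&=wq\,\prob{Y'>y}.
\end{align*}
Since $w\ge1$, each $M_i$ stochastically dominates $-M_i$. By independence,
$\prob{Y'>y}\ge\prob{-Y'>y}$. Every word $-\omega$ ends at its first visit
to~$+1$, so different words give disjoint events. Summing over $\omega$
proves~\eqref{eq:ballot}.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:pair}]
Let $\mu=\min\{\beta,\alpha h(a)\}$. Lemmas~\ref{lem:sizebias}
and~\ref{lem:reflection}, together with $D(a)\le1$, give
\[
\alpha H(a)\le\alpha h(a)D(a)\le\mu\,U(b)+\bigl(\alpha h(a)-\beta\bigr)^+ .
\]
The same two lemmas and Lemma~\ref{lem:curve}(iii) give
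\[
\mu H(b)\le\alpha h(a)\,h(b)D(b)\le\alpha\,U(a).
\]
Finally, $(\beta-\mu)H(b)\le(\beta-\mu)U(b)$ by Lemma~\ref{lem:late}. The theorem
is the sum of these three inequalities.\qed
\end{proof}

\section{Upper and Lower Bounds for Dual Next-Fit}\label{sec:bounds}

\subsection{Distributions of Degree One}

We start with the exact result on the closing time.

\begin{theorem}\label{thm:tail}
For every $m\ge1$ and every $t\ge\ts$, the supremum of $\prob{\tau>t}$ over all
$F\in\Pone$ with $m$ items equals
\[
\frac{1-(te^{-t})^m}{e^t-t}.
\]
\end{theorem}

\begin{proof}
The expression equals $\sum_{n=1}^m x(t)^{n-1}e^{-t}$. It is an upper bound by
Lemmas~\ref{lem:expansion} and~\ref{lem:late}, and it is approached by the
distributions of Lemma~\ref{lem:example}.\qed
\end{proof}

Some restriction on $t$ is needed. For $m$ equal items and any fixed $t<1$, the
law of large numbers gives $\prob{\tau>t}\to1$ as $m\to\infty$. So the examples
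of Lemma~\ref{lem:example} are not the slowest at early times. Our main theorem
shows that what another distribution gains early, it loses again later, up to a
very small error.

\begin{theorem}\label{thm:main}
If $F\in\Pone$ has $m$ items, then
\[
\AECR{F}\ge\frac1{C_m+0.00014}.
\]
For $m\le4$ the term $0.00014$ can be omitted. Consequently,
\[
0.73570<\frac1{C+0.00014}\le\AECR{\Pone}\le\frac1C<0.73579 .
\]
\end{theorem}

For $j\ge0$ define
\[
\rho_j(a)=\kappa(a)^{j-1}g(a)^j,\qquad
\varepsilon_j=\int_0^{\ts}u(a)\,x(a)^j\,\bigl(1-\rho_j(a)\bigr)^+\,da .
\]
The $\varepsilon_j$ are absolute constants. The following estimate is proved in
Appendix~\ref{app:error}.

\begin{lemma}\label{lem:error}
We have $\varepsilon_0=\varepsilon_1=0$ and
$\sum_{j\ge0}\varepsilon_j<0.00014$. Moreover, $1.35909<C<1.3591$.
\end{lemma}

\begin{proof}[Theorem~\ref{thm:main}]
Consider the $n$-th integral in~\eqref{eq:mean}, and let $j=n-1$. It converges
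absolutely, because $H_n(t)\le(e-2)t^2$ and $U_n(t)\le1$. We split it at $\ts$
and substitute $t=b=g(a)$ in the part over $[\ts,\infty)$. It becomes
\[
\int_0^{\ts}\Bigl(\alpha(a)\bigl(H_n(a)-U_n(a)\bigr)
+\beta(a)\bigl(H_n(b)-U_n(b)\bigr)\Bigr)\,da ,
\]
where $\alpha(a)=x(a)^je^{-a}$ and, by~\eqref{eq:xb},
\[
\beta(a)=x(b)^je^{-b}\,|g'(a)|
=\bigl(\kappa(a)g(a)x(a)\bigr)^j\,\frac{u(a)}{\kappa(a)}
=u(a)\,x(a)^j\rho_j(a).
\]
Since $h\le w$, we have $\alpha(a)h(a)\le u(a)x(a)^j$. By
Theorem~\ref{thm:pair}, the integral is at most~$\varepsilon_{n-1}$. For
$n\ge m-1$ it is at most~$0$, because $H_n=0$. Hence
\[
\ew{\tau}\le C_m+\sum_{j=0}^{m-3}\varepsilon_j .
\]
The lower bounds now follow from Lemmas~\ref{lem:poisson} and~\ref{lem:error}.
The upper bound $1/C$ follows from Lemma~\ref{lem:example} as $m\to\infty$.\qed
\end{proof}

The estimate of $\ew{\tau}=\ew{T}/m$ does not use that the sizes are rational. So
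it also proves the bound for the urn problem stated in the introduction.

\subsection{Distributions of Degree Two}

One additional configuration is enough to push the ratio below the bound of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:two}
There is a perfect-packing distribution $F$ of degree two with $\AECR{F}<0.726$.
\end{proposition}

\begin{proof}
For a small rational $\delta>0$, let $F$ be uniform on the five sizes in the
configurations $\{1-\delta,\delta\}$ and
$\{1-\delta^2-\delta^3,\delta^2,\delta^3\}$. These sizes are distinct and sum
to~$2$, so the degree is two. Let each size arrive at Poisson rate $1/2$. The
total rate is $5/2=1/\ew{X}$, so $\AECR{F}=1/\ew{\tau}$ as in
Lemma~\ref{lem:poisson}.

Call the two sizes near $1$ large, and fix the arrivals up to time~$t$. In each
of the following disjoint cases the bin is open for all sufficiently
small~$\delta$.
\begin{itemize}
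\item There is no large item. This has probability $e^{-t}$.
\item There is exactly one large item, of size $1-\delta$, and no item of
size~$\delta$. This has probability $\frac t2e^{-3t/2}$.
\item There is exactly one large item, of the other size, and no item of size
$\delta$ or~$\delta^2$. This has probability $\frac t2e^{-2t}$.
\item There are exactly two items, of sizes $1-\delta^2-\delta^3$ and~$\delta^2$.
This has probability $\frac{t^2}4e^{-5t/2}$.
\end{itemize}
By Fatou's lemma,
$\liminf_{\delta\to0}\ew{\tau}\ge1+\frac29+\frac18+\frac4{125}>1.379>1/0.726$.\qed
\end{proof}

\section{Conclusions and Further Research}\label{sec:conclusions}

We have reduced the gap between the bounds on $\AECR{\Pone}$ from about $0.069$
to less than $8\cdot10^{-5}$. Whether the ratio is exactly $1/C$ remains open.

An exact proof would also establish a sharp inequality at the single time $t=1$,
which lies outside the range of Theorem~\ref{thm:tail}. To see this, take
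positive rational weights $v_1,\dots,v_k$ and let
$P(t)=\prob{\sum_iv_i(N_i(t)-1)<0}$. Consider the sizes proportional to
$\delta,\delta^2,\dots,\delta^j,\delta^{j+1}v_1,\dots,\delta^{j+1}v_k$. As
$\delta\to0$, the first $j$ steps of~\eqref{eq:recursion} show that
\[
\ew{\tau}-C\to\int_0^\infty x(t)^j\Bigl(P(t)-\frac1{e^t-t}\Bigr)\,dt .
\]
After normalization, the weight $x(t)^j$ concentrates at $t=1$ as $j\to\infty$.
So the conjecture of~\cite{FR16} implies $P(1)\le1/(e-1)$. In words, a positively
weighted sum of independent Poisson variables of mean~$1$ would fall strictly
below its expectation with probability at most $1/(e-1)$. We have not proved this
inequality, and it seems the natural next step. Another open problem is to
determ ine the worst ratio in degree two and higher.

\appendix
\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

\paragraph{The terms $j=0,1$.}
By Lemma~\ref{lem:curve}(i), $\rho_0=1/\kappa\ge g=\rho_1>1$ on $(0,\ts]$. Hence
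$\varepsilon_0=\varepsilon_1=0$.

\paragraph{The terms $j\ge10$ and the constant $C$.}
On $(0,\ts]$ we have $u(a)\le e^{-a}$, so $\varepsilon_j\le c_{j+1}$
by~\eqref{eq:cn}. Furthermore, $c_{n+1}/c_n=(1-\frac1{n+1})^{n+1}<1/e$ and
$c_{11}<1.272\cdot10^{-5}$. Thus
\begin{equation}\label{eq:tailsum}
\sum_{j\ge10}\varepsilon_j\le\sum_{n\ge11}c_n
\le\frac{c_{11}}{1-1/e}<20.2\cdot10^{-6}.
\end{equation}
Direct summation gives $C_{10}=1.3590786\ldots$ and $C_{11}=1.3590913\ldots$.
With~\eqref{eq:tailsum} this yields $1.35909<C<1.3591$.

\paragraph{The terms $2\le j\le9$.}
We first show that $\rho_j$ is unimodal. We have
\[
(\ln\rho_j)'=\frac{(j-1)\,\kappa'g-j}{\kappa g}.
\]
The formula $\kappa'(a)=\int_0^1ve^{av}\,dv$ shows that $0<\kappa''\le\kappa'$.
By Lemma~\ref{lem:curve}(i),
\[
(\kappa'g)'=\kappa''g-\kappa'/\kappa\le\kappa'\,(g-1/\kappa)\le0 .
\]
So $\rho_j$ is non-decreasing on an initial part of $(0,\ts]$ and non-increasing
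on the rest. Its value at the right endpoint is $\rho_j(\ts)=\ts$.

Suppose that $a_j\in(0,\ts)$ and $r_j$ satisfy $1\le\rho_j(a_j)\le r_j<\ts$. Then
$a_j$ lies in the non-decreasing part. Hence $\rho_j\le r_j$ on $(0,a_j]$ and
$\rho_j\ge1$ on $[a_j,\ts]$. It follows that $(1-\rho_j)^+\le1-\rho_j/r_j$ on the
first interval and $(1-\rho_j)^+=0$ on the second. Therefore
\[
\varepsilon_j\le B_j-\frac{A_j}{r_j},\qquad\text{where}\quad
B_j=\int_0^{a_j}u\,x^j\,da,\quad A_j=\int_0^{a_j}u\,x^j\rho_j\,da .
\]

Both integrals have closed forms. Let
$\Pi_k(\lambda)=e^{-\lambda}\sum_{i=0}^k\lambda^i/i!$. Undoing the substitution
in the proof of Theorem~\ref{thm:main} gives
\[
A_j=\int_{g(a_j)}^\infty x(t)^je^{-t}\,dt
=c_{j+1}\,\Pi_j\bigl((j+1)\,g(a_j)\bigr).
\]
Moreover, $u\,x^j=x^j-2x^{j+1}-(x^{j+1})'/(j+1)$ and
$\int_0^ax(t)^k\,dt=c_k\bigl(1-\Pi_k(ka)\bigr)$. Hence
\[
B_j=c_j\bigl(1-\Pi_j(ja_j)\bigr)
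-2c_{j+1}\bigl(1-\Pi_{j+1}((j+1)a_j)\bigr)-\frac{x(a_j)^{j+1}}{j+1}.
\]

The table lists our choice of the points $a_j$ and the resulting bounds. The
entry $r_j$ is $\rho_j(a_j)$ rounded up to three decimals. In particular,
$1<\rho_j(a_j)\le r_j<\ts$ in every row. The last three columns are in units
of~$10^{-6}$.

\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|ccc|rrr}
$j$ & $a_j$ & $g(a_j)$ & $r_j$ & $B_j\le$ & $A_j\ge$ & $\varepsilon_j\le$\\
\hline
2 & 0.04 & $7.15752\ldots$ & 1.039 &   0.1 &   0.0 &  0.1\\
3 & 0.31 & $3.23947\ldots$ & 1.010 &  28.3 &  25.4 &  3.2\\
4 & 0.61 & $2.07780\ldots$ & 1.005 & 198.5 & 174.2 & 25.2\\
5 & 0.81 & $1.63574\ldots$ & 1.001 & 226.3 & 191.4 & 35.1\\
6 & 0.93 & $1.43333\ldots$ & 1.007 & 137.3 & 111.9 & 26.2\\
7 & 1.00 & $1.33089\ldots$ & 1.016 &  64.2 &  50.2 & 14.8\\
8 & 1.03 & $1.28998\ldots$ & 1.011 &  25.6 &  18.9 &  7.0\\
9 & 1.05 & $1.26362\ldots$ & 1.007 &   9.9 &   6.9 &  3.1
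\end{tabular}
\end{center}

The last column sums to $114.7$. Together with~\eqref{eq:tailsum}, this gives
$\sum_{j\ge0}\varepsilon_j<134.9\cdot10^{-6}<0.00014$.\qed

\end{document}
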